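\documentclass[preprint,12pt]{elsarticle}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newdefinition{remark}{Remark}
\newproof{pf}{Proof}

\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\types}{\mathit{types}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Next}{\mathit{next}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\up}{\mathit{up}}

\begin{document}

\begin{frontmatter}

\title{Model-checking $ATL$ under Imperfect Information and Perfect Recall
is Decidable up to an Arbitrarily Small Average Communication Rate}
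\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model checking alternating-time temporal logic under imperfect
information and perfect recall is undecidable. We prove that it is
decidable up to an arbitrarily small amount of communication. Given any
finite game structure, a coalition, an $ATL$ objective and a rational
$\eps>0$, our algorithm either establishes that the coalition has no
winning strategy, or constructs finite-state programs that win by sending
at most $\eps n+O(1)$ bits in the first $n$ rounds. The bits travel in
rare packets, each crossing a link in one round. The network may be any
directed graph in which, of every two members of the coalition, one can
reach the other. For two or more members this is sharp: no such algorithm
exists on any other network, or for any budget $\beta(n)$ with
$\liminf\beta(n)/n=0$.
\end{abstract}

\end{frontmatter}

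\section{Introduction}

Alternating-time temporal logic ($ATL$) \cite{AHK} describes what groups
of agents can achieve in a concurrent game structure ($CGS$). The formula
$\coal{A}\varphi$ asserts that the members of $A$ have strategies which
guarantee $\varphi$ whatever the other agents do. In the semantics
considered here, written $ATL_{iR}$, each agent sees only part of the
current state and remembers all it has seen. This is also the setting of
synchronous distributed synthesis.

Games of this kind have long been known to be undecidable
\cite{PeRe,PnRo}. Dima and \c{T}iplea \cite{DT} gave a direct proof for
$ATL_{iR}$, with a safety formula and a coalition of two. They pointed out
that the strategies in their reduction are primitive recursive, and
attributed the undecidability to what the agents cannot see. This suggests
a quantitative question. How much must the agents tell each other for the
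difficulty to disappear?

The main decidable cases either restrict the structure or let the agents
share everything. The restrictions include hierarchical information
\cite{PeRe,FS,BMM,BMB}, public actions and their extensions
\cite{BLMR,BBDM}, and recurring common knowledge of the state \cite{BM}.
Coalitions that pool all their observations are treated in \cite{DEG}, and
two processes that send their whole histories over unreliable links in
\cite{Bollig}. Finite-memory strategies are weaker than arbitrary ones,
and their existence is still undecidable \cite{Vester}. The approximation
methods of \cite{JKKM,BLMY} may return no verdict. Peled and Schewe
\cite{PS} advocated controllers that communicate only scarcely. However,
Coulombe and Lynch \cite{CL} proved that team games on finite automata
remain undecidable as long as the players communicate at a lower rate than
they move.

In this paper we show that any positive average rate is enough, if it is
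treated as a tolerance in the manner of $\delta$-decision procedures
\cite{GAC}. Suppose that the members of the coalition are linked by a
network in which, of every two members, one can reach the other. With no
assumption on the finite $CGS$, we prove the following.
\begin{itemize}
\item For every $ATL$ objective and rational $\eps>0$, an algorithm either
  establishes that no perfect recall strategy enforces the objective, or
  builds a finite-state protocol that enforces it with $\eps n+O(1)$ bits
  in $n$ rounds (Theorem~\ref{T1}). There are versions for nested formulas
  and, for safety objectives, for coalitions that already have some
  bandwidth (Corollaries~\ref{Cor1} and~\ref{Cor2}).
\item For safety objectives, perfect recall can always be replaced by
  finite memory together with one exchange of packets every $L$ rounds.
  The period $L$ can be arbitrarily large, and the size of the packets
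  does not depend on it (Theorem~\ref{T2}).
\end{itemize}
For coalitions of at least two agents, we also show that the condition on
the network and a linear budget are both necessary (Theorem~\ref{T3}).

The scope of these results should be kept in mind. When an objective can
be enforced with a little communication but not in silence, the algorithm
may give either answer. The rate is an average, and a packet crosses a
link in one round whatever its length. The running time is primitive
recursive but not elementary. Finally, the passage to finite-state
protocols fails for $ATL^*$ (Remark~\ref{R3}).

At a small rate the agents cannot pool their knowledge. In our protocol
they exchange their plans for the next few rounds, and a counting argument
shows that these plans can be traded for much longer ones. Exchanging plans
is a familiar device in distributed receding horizon control \cite{DM}. For
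one-way links we use the fact that there are finitely many hierarchical
epistemic models up to homomorphic equivalence, an idea from \cite{BKP}.
Our treatment of delays resembles the prescriptions of \cite{NMT}. The
proofs of the three theorems rely on no earlier result except that of
\cite{DT}.

The positive results hold both for the \emph{de dicto} semantics of
\cite{AHK} and for the \emph{de re} semantics of \cite{Scho}.

\section{Alternating-time Temporal Logic and Communication}

Our notation for game structures follows \cite{DT}. We write $\cP$ for the
powerset operator and $V^+$ for the set of non-empty words over $V$.

\paragraph{$ATL$ syntax and semantics}

Formulas are built from atomic propositions with $\neg$, $\wedge$ and the
modalities
$$\coal{A}\nxt\varphi,\qquad \coal{A}\Box\varphi,\qquad
  \coal{A}\varphi\,U\,\psi,\qquad \coal{A}\varphi\,W\,\psi,$$
where $A$ is a non-empty set of agents and $W$ is weak until.

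A $CGS$ is a tuple $\cG=(Ag,S,\Pi,\pi,(\sim_i\mid i\in Ag),Act,d,\to)$.
Here $Ag$, $S$, $\Pi$ and $Act$ are finite sets of agents, states,
propositions and actions, and $\pi:S\to\cP(\Pi)$ labels the states. Each
$\sim_i$ is an equivalence on $S$. The set $d(i,s)\subseteq Act$ of actions
available to $i$ is non-empty and depends only on the $\sim_i$-class of
$s$. The function $\to$ maps a state and a tuple of available actions to a
state.

Let $O_i$ be the set of $\sim_i$-classes, called \emph{observations}. We
write $o_i(s)$ for the class of $s$, and extend $o_i$ to words. The
coalition under study is $A=\{1,\ldots,k\}\subseteq Ag$. If
$a=(a_1,\ldots,a_k)$ is available at $s$, then $\post(s,a)$ is the
non-empty set of states to which the other agents can lead from $s$ when
$A$ plays $a$.

A \emph{strategy} for $A$ is a tuple $\sigma$ of functions
$\sigma_i:O_i^+\to Act$, each returning an action available at the last
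observation. A finite or infinite path $s_0s_1\cdots$ \emph{follows}
$\sigma$ if each of its steps satisfies
$$s_{t+1}\in\post\bigl(s_t,(\sigma_i(o_i(s_0\cdots s_t)))_{i\in A}\bigr).$$
An \emph{objective} is a set of infinite paths of the form $\nxt P$,
$\Box P$, $P\,U\,Q$ or $P\,W\,Q$, with $P,Q\subseteq S$. The strategy
\emph{enforces} it from a non-empty set $I\subseteq S$ if it contains all
infinite paths that start in $I$ and follow $\sigma$.

Let $\sem{\varphi}$ be the set of states satisfying $\varphi$. A state $s$
satisfies $\coal{A}\Box\varphi$ if some strategy enforces
$\Box\sem{\varphi}$ from $I_s$, and similarly for the other modalities. In
the de dicto semantics $I_s=\{s\}$. In the de re semantics $I_s$ consists
of the states that some member of $A$ cannot distinguish from $s$. We work
with an arbitrary $I$, which covers both.

\begin{fact}[Dima and \c{T}iplea \cite{DT}]\label{F1}
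From a Turing machine $M$ one can construct a three-agent $CGS$ $\cG_M$,
a state $s_{init}$ and a set $ok$ of states such that $\{1,2\}$ has a
strategy enforcing $\Box ok$ from $\{s_{init}\}$ if and only if $M$ does
not halt on the empty word.
\end{fact}

\paragraph{Protocols}

A \emph{network} $\cN$ is a directed graph on $A$, whose edges are called
links. It is \emph{unilateral} if, for every two agents, there is a
directed path from one of them to the other. Rings, one-way chains and
complete graphs are unilateral.

A \emph{protocol} on $\cN$ operates in rounds $t=0,1,\ldots$ In round $t$,
agent $i$ sees $o_i(s_t)$ and receives the messages sent to it in round
$t-1$. It then chooses an available action and, for each outgoing link, a
message, which is a possibly empty binary word. These choices are functions
of all that it has seen and received. The agents outside $A$ then determine
$s_{t+1}$ as before. The protocol enforces an objective from $I$ if the
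states of every run starting in $I$ satisfy the objective. It is
\emph{finite-state} if it uses finitely many messages and each agent is
implemented by a finite transducer.

The \emph{cost} of a part of a run is the total length of the messages sent
in it. A protocol \emph{respects} a budget
$\beta:\mathbb{N}\to[0,\infty)$ if there is a constant $b$ such that, in
every run from $I$ and for every $n$, the first $n$ rounds cost at most
$\beta(n)+b$.

The \emph{gap problem} for $\cN$ and $\beta$ takes as input $\cG$, $I$ and
an objective. It is \emph{decidable} if some algorithm halts on all inputs
and
\begin{itemize}
\item answers yes whenever a strategy enforces the objective from $I$;
\item answers no whenever no protocol on $\cN$ respecting $\beta$ does so.
\end{itemize}

\paragraph{Plans}

An \emph{$n$-plan} of agent $i$ is defined like $\sigma_i$, but only on
words of length at most $n$. It can be encoded with exactly
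$\ell(n)=n|S|^n|Act|$ bits. An \emph{$n$-profile} is a tuple
$p=(p_1,\ldots,p_k)$ of $n$-plans, and paths of at most $n$ steps can follow
it. For $m\le n$, we denote by $p|m$ its restriction to words of length at
most $m$.

For $w\in O_i^m$ with $m<n$, the \emph{residual} $p_i/w$ is the
$(n-m)$-plan $w'\mapsto p_i(ww')$. For a path $\alpha=s_0\cdots s_m$ we put
$$p/\alpha=\bigl(p_i/o_i(s_0\cdots s_{m-1})\bigr)_{i\in A}.$$
Given $P\subseteq S$, an $n$-profile is \emph{safe from $s$} if every path
of $n$ steps from $s$ that follows it lies in $P$. It is safe from $I$ if it
is safe from each state of $I$.

\begin{remark}\label{R1}
Suppose that $\alpha=s_0\cdots s_m$ follows $p$. Appending to $\alpha$ a
path from $s_m$ that follows $p/\alpha$ gives a path that follows $p$.
Hence, if $p$ is safe from $s_0$, then $\alpha$ lies in $P$ and $p/\alpha$
is safe from $s_m$. Restrictions of safe profiles are safe. By K\"onig's
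lemma, a strategy enforcing $\Box P$ from $I$ exists if and only if, for
every $n$, some $n$-profile is safe from $I$.
\end{remark}

\section{Decidability of Model Checking $ATL_{iR}$ up to a Small Rate}

Fix $\cG$, $I$ and a unilateral network $\cN$. Reachability in $\cN$ is a
total preorder, so we may number the agents in such a way that $i$ reaches
$j$ whenever $i<j$.

The objective $\nxt P$ is decided exactly, without communication, by trying
all $1$-profiles. For $P\,U\,Q$ and $P\,W\,Q$, add to the states a flag that
no agent observes. It records whether the path has already satisfied
$P\,U\,Q$, has left $P\cup Q$ before doing so, or neither. Strategies and
protocols are unaffected. Weak until then takes the form $\Box P$, and until
becomes the objective of reaching a set $F$ that no transition leaves. We
treat these two objectives in turn.

\paragraph{Intuition}

Consider $\Box P$, and suppose for the moment that all agents hear each
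other without delay. One could try to compute, every $L$ rounds, the set of
states consistent with the pooled observations, and to start afresh from
this set. That is too expensive. If the state records whether two agents
have been shown the same bits, it amounts to comparing two words of length
$L$, which takes $\Omega(L)$ bits \cite{KN}.

Instead, let the agents announce their plans for the next $n$ rounds. Each
of them can then compute the set $B$ of \emph{all} states from which these
plans are safe. This set may contain states that the observations rule out.
But it contains the current state, and all the agents agree on it.

There are finitely many sets of states. So for some $n$, every set from
which the coalition can stay in $P$ for $n$ rounds is a set from which it
can stay in $P$ forever. The agents may therefore forget the past and adopt
an $(n+L)$-profile chosen in advance for $B$. After $L$ rounds they are left
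with $n$-plans, and they repeat the procedure. The size of the announcements
depends on $n$ and not on $L$.

Three difficulties remain. The algorithm does not know this $n$, links may
be one-way, and packets take time to arrive. For the first, we only need a
pair $n$, $n+L$ between which nothing changes, and such a pair can be found.
For the second, we replace $B$ by a nested set with one level per agent. For
the third, we require the new plans to agree with the old ones while the
packets are in transit.

\paragraph{Exchanges, situations and types}

Suppose that in round $t$ each agent $i$ holds a datum $v_i$ of $\ell$ bits.
In an \emph{exchange}, in each of the rounds $t,\ldots,t+k-2$, every agent
sends on all its outgoing links all the data that it has so far, in the
order of their owners. The owners, and hence the lengths of the messages,
are determined by $\cN$ and the round. By round $t+k-1$, agent $i$ knows
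$v_1,\ldots,v_i$. The exchange costs at most $k^4\ell$ bits.

A \emph{label} is a pair $(s,c)$, where $s$ is a state and $c$ is a
$k$-profile. It describes the state at the start of an exchange and the
behaviour of the agents during it. Let $\Lambda$ be the finite set of
labels.

A \emph{situation} is a finite set $X$ of tuples
$(v_1,\ldots,v_k;\lambda)$, where $\lambda\in\Lambda$ and $v_i$ is an
arbitrary datum of agent $i$. A \emph{morphism} $h:X\to Y$ is a tuple of
maps $h_i$, defined on the data of agent $i$ occurring in $X$, such that
$$(v_1,\ldots,v_k;\lambda)\in X\quad\text{implies}\quad
  (h_1(v_1),\ldots,h_k(v_k);\lambda)\in Y.$$
We write $h(v)$ for $(h_1(v_1),\ldots,h_k(v_k))$. Morphisms compose, and
their existence can be tested by exhaustive search. For $n\ge k$, let
$$\All_n=\{(p_1,\ldots,p_k;(s,p|k))\mid p\text{ is an $n$-profile and }
  s\in S\}.$$

Define the finite sets $\Theta_k=\cP(\Lambda)$ and
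$\Theta_i=\cP(\Theta_{i+1})$ for $1\le i<k$. The elements of $\Theta_1$ are
called \emph{types}. Given $X$, assign to each prefix $(v_1,\ldots,v_i)$ of
a tuple of $X$ an element of $\Theta_i$ by
\begin{align*}
\tau_k(v_1,\ldots,v_k)&=\{\lambda\mid (v_1,\ldots,v_k;\lambda)\in X\},\\
\tau_i(v_1,\ldots,v_i)&=\{\tau_{i+1}(v_1,\ldots,v_i,v')\mid
  (v_1,\ldots,v_i,v')\text{ is a prefix of a tuple of }X\}.
\end{align*}
Let $\types(X)$ be the set of values of $\tau_1$, and put
$$\bar\tau_i(v_1,\ldots,v_i)=
  \bigl(\tau_1(v_1),\tau_2(v_1,v_2),\ldots,\tau_i(v_1,\ldots,v_i)\bigr).$$
Each type $\theta$ has a situation of its own, namely
$$K(\theta)=\bigl\{\bigl((\theta_1),(\theta_1,\theta_2),\ldots,
  (\theta_1,\ldots,\theta_k);\lambda\bigr)\bigm|
  \theta=\theta_1\ni\theta_2\ni\cdots\ni\theta_k\ni\lambda\bigr\}.$$

\begin{claim}\label{C1}
Let $X$ be a situation.
\begin{enumerate}
\item If $(v_1,\ldots,v_k;\lambda)\in X$, then
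  $(\bar\tau_1(v_1),\ldots,\bar\tau_k(v_1,\ldots,v_k);\lambda)
  \in K(\tau_1(v_1))$.
\item If $\theta\in\types(X)$, then there is a morphism $K(\theta)\to X$.
\end{enumerate}
\end{claim}
\begin{pf}
Part (1) restates the definition of the $\tau_i$. For (2), we define
$v_i=h_i(\theta_1,\ldots,\theta_i)$ on all chains
$\theta=\theta_1\ni\cdots\ni\theta_i$, by induction on $i$, so that
$\tau_i(v_1,\ldots,v_i)=\theta_i$. A suitable $v_1$ exists because
$\theta\in\types(X)$. If $v_1,\ldots,v_i$ have been chosen and
$\theta_{i+1}\in\theta_i=\tau_i(v_1,\ldots,v_i)$, a suitable $v_{i+1}$
exists by the definition of $\tau_i$. Finally,
$\lambda\in\theta_k=\tau_k(v_1,\ldots,v_k)$ means that
$(v_1,\ldots,v_k;\lambda)\in X$.
\qed
\end{pf}

\paragraph{Construction of a protocol for $\Box P$}

For $n\ge k$, let $\Safe_n$ consist of the tuples $(p;(s,p|k))$ of $\All_n$
in which $p$ is safe from $s$. Let
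$$\cS_n=\{\theta\in\Theta_1\mid\text{there is a morphism }
  K(\theta)\to\Safe_n\}.$$
These sets are computable. Restriction of plans is a morphism
$\Safe_{n+1}\to\Safe_n$, so
$$\Theta_1\supseteq\cS_k\supseteq\cS_{k+1}\supseteq\cdots$$
The situations $\Safe_n$ grow with $n$, but the finite set $\Theta_1$ is
fixed. Wherever this chain is constant, plans can be lengthened.

\begin{claim}\label{C2}
Suppose that $n,L\ge k$ and $\cS_n=\cS_{n+L}$. One can compute functions
$f_1,\ldots,f_k$ with the following property. If an $n$-profile $p$ is safe
from a state $s$, then
$$q=\bigl(f_1(p_1),\,f_2(p_1,p_2),\,\ldots,\,f_k(p_1,\ldots,p_k)\bigr)$$
is an $(n+L)$-profile which is safe from $s$ and satisfies $q|k=p|k$.
\end{claim}
\begin{pf}
Consider the functions $\tau_i$ of the situation $\Safe_n$. By
Claim~\ref{C1}(2),
$$\types(\Safe_n)\subseteq\cS_n=\cS_{n+L}.$$
For each $\theta\in\types(\Safe_n)$ we can therefore find a morphism
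$h^\theta:K(\theta)\to\Safe_{n+L}$. On prefixes of tuples of $\Safe_n$, put
$$f_i(p_1,\ldots,p_i)=h^{\tau_1(p_1)}_i\bigl(\bar\tau_i(p_1,\ldots,p_i)\bigr),$$
and define $f_i$ arbitrarily elsewhere.

If $p$ is safe from $s$, then $(p;(s,p|k))\in\Safe_n$. Applying
Claim~\ref{C1}(1) and then $h^{\tau_1(p_1)}$ gives
$(q;(s,p|k))\in\Safe_{n+L}$. This says that $q$ is safe from $s$ and that
$q|k=p|k$.
\qed
\end{pf}

Assume the hypothesis of Claim~\ref{C2}, and let $q^0$ be an $(n+L)$-profile
that is safe from $I$. Block $j$ consists of the rounds
$jL,\ldots,(j+1)L-1$. Within a block, plans are applied to the observations
made since the start of that block. In block $0$, agent $i$ plays $q^0_i$
and sends nothing. In block $j\ge1$, it proceeds as follows.
\begin{enumerate}
\item It computes the $n$-plan $p^j_i=q^{j-1}_i/w_i$, where $w_i$ is the
  word of its $L$ observations in block $j-1$.
\item During the first $k$ rounds, it plays $p^j_i$ and takes part in an
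  exchange with datum $p^j_i$.
\item It then computes $q^j_i=f_i(p^j_1,\ldots,p^j_i)$ and plays $q^j_i$
  for the rest of the block.
\end{enumerate}

\paragraph{Correctness of the protocol}

\begin{claim}\label{C3}
This protocol is finite-state and enforces $\Box P$ from $I$. Block $0$
costs nothing, and every other block costs at most $k^4\ell(n)$ bits.
\end{claim}
\begin{pf}
An agent stores a counter modulo $L$, a bounded number of plans of depth at
most $n+L$, and at most $L$ observations. So the protocol is finite-state.
The cost of a block is that of one exchange.

Let $s_0s_1\cdots$ be the states of a run from $I$, and put
$\alpha_j=s_{jL}\cdots s_{(j+1)L}$. We show by induction on $j$ that $q^j$
is safe from $s_{jL}$ and that $\alpha_j$ follows $q^j$. This holds for
$j=0$. If it holds for $j-1$, then $p^j=q^{j-1}/\alpha_{j-1}$ is safe from
$s_{jL}$ by Remark~\ref{R1}. By Claim~\ref{C2}, $q^j$ is safe from $s_{jL}$
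and $q^j|k=p^j|k$. So the actions played in the first $k$ rounds of the
block are those that $q^j$ prescribes, and $\alpha_j$ follows $q^j$. By
Remark~\ref{R1}, every $\alpha_j$ lies in $P$.
\qed
\end{pf}

Given a rational $\eps>0$, define
$$n_0=k,\qquad L_j=\max\bigl(k,\lceil k^4\ell(n_j)/\eps\rceil\bigr),\qquad
  n_{j+1}=n_j+L_j.$$
A descending chain of subsets of $\Theta_1$ has at most $|\Theta_1|$ strict
steps. Hence $\cS_{n_j}=\cS_{n_{j+1}}$ for some $j\le|\Theta_1|$.

The algorithm for $\Box P$ finds such a $j$ and searches for an
$n_{j+1}$-profile that is safe from $I$. If there is none, then no strategy
enforces $\Box P$, by Remark~\ref{R1}. If there is one, the algorithm
outputs the protocol above with $n=n_j$ and $L=L_j$. At most $m/L_j$
exchanges begin in the first $m$ rounds, so these rounds cost at most
$\eps m$ bits.

\paragraph{The until operator}

Let $F$ be a set of states that no transition leaves. We now use blocks of
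$k$ rounds.

Given a situation $X$ and a morphism $h:X\to\All_{2k}$, define a situation
$\Next(X,h)$ as follows. For each $(v;(s,c))\in X$ and each path
$\alpha=s_0\cdots s_k$ from $s$ that follows $c$, it contains the tuple
$$\bigl((v_1,w_1),\ldots,(v_k,w_k);\,(s_k,h(v)/\alpha)\bigr),
  \qquad\text{where } w_i=o_i(s_0\cdots s_{k-1}).$$
Let $\cR_0$ be the set of types $\theta$ such that every label in
$K(\theta)$ has its state in $F$, and let
$$\cR_{j+1}=\cR_j\cup\bigl\{\theta\bigm|
  \types(\Next(K(\theta),h))\subseteq\cR_j
  \text{ for some morphism } h:K(\theta)\to\All_{2k}\bigr\}.$$
This sequence is computable, and its limit is $\cR=\cR_{|\Theta_1|}$. For a
$k$-profile $c$, put $X_c=\{(*,\ldots,*;(s,c))\mid s\in I\}$, where $*$ is a
fixed datum.

\begin{claim}\label{C4}
If a strategy enforces reaching $F$ from $I$, then
$\types(X_c)\subseteq\cR$ for some $c$.
\end{claim}
\begin{pf}
Let $\Reach_j$ consist of the tuples $(p;(s,p|k))$ of $\All_{(j+1)k}$ such
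that every path of $jk$ steps from $s$ that follows $p$ ends in $F$. We show
by induction on $j$ that a morphism $X\to\Reach_j$ implies
$\types(X)\subseteq\cR_j$.

Let $\theta\in\types(X)$. By Claim~\ref{C1}(2) there is a morphism
$g:K(\theta)\to\Reach_j$. If $j=0$, this gives $\theta\in\cR_0$. If $j>0$,
put $h_i(u_i)=g_i(u_i)|2k$, which defines a morphism
$h:K(\theta)\to\All_{2k}$. The maps $(u_i,w_i)\mapsto g_i(u_i)/w_i$ form a
morphism $\Next(K(\theta),h)\to\Reach_{j-1}$. Indeed, consider the tuple
produced by $(u;(s,c))$ and $\alpha$. We have
$(g(u)/\alpha)|k=h(u)/\alpha$. Moreover, $\alpha$ follows $c=g(u)|k$. So a
path of $(j-1)k$ steps from the end of $\alpha$ that follows $g(u)/\alpha$
extends $\alpha$ to a path of $jk$ steps that follows $g(u)$, and therefore
ends in $F$. By induction $\types(\Next(K(\theta),h))\subseteq\cR_{j-1}$, so
$\theta\in\cR_j$.

Now let $\sigma$ enforce reaching $F$ from $I$. By K\"onig's lemma, and
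since $F$ cannot be left, there is a $j$ such that all paths of $jk$ steps
from $I$ that follow $\sigma$ end in $F$. For $c=\sigma|k$, the maps
$*\mapsto\sigma_i|(j+1)k$ form a morphism $X_c\to\Reach_j$.
\qed
\end{pf}

\begin{claim}\label{C5}
If $\types(X_c)\subseteq\cR$ for some $c$, then one can construct a
finite-state protocol that enforces reaching $F$ from $I$ and performs at
most $|\Theta_1|+1$ exchanges.
\end{claim}
\begin{pf}
The \emph{rank} of $\theta\in\cR$ is the least $j$ with $\theta\in\cR_j$.
For each $\theta$ of positive rank, fix a morphism
$h^\theta:K(\theta)\to\All_{2k}$ such that all types of
$\Next(K(\theta),h^\theta)$ have smaller rank.

At the start of a block, the protocol maintains the following invariant. All
agents know the same situation $X$, and $\types(X)\subseteq\cR$. There is a
tuple $(v;(s,c))\in X$ such that $s$ is the current state and each agent $i$
knows $v_i$ and $c_i$. Initially $X$ is the given situation $X_c$.

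During the block, the agents play $c$ and exchange the $v_i$. Agent $i$ thus
learns $\theta=\tau_1(v_1)$ and $u_i=\bar\tau_i(v_1,\ldots,v_i)$. By
Claim~\ref{C1}(1), $(u;(s,c))\in K(\theta)$. If $\theta$ has rank $0$, then
$s\in F$. All agents then stop sending and play any available actions.
Otherwise, let $w_i$ be the observations of agent $i$ in the block. The
invariant holds for the next block with
$$X'=\Next(K(\theta),h^\theta),\qquad v_i'=(u_i,w_i),\qquad
  c_i'=h^\theta_i(u_i)/w_i.$$
The rank of $\theta$ decreases from each block to the next, so it reaches
$0$ within $|\Theta_1|+1$ blocks. All stored and transmitted objects range
over finite sets computed from $\cG$.
\qed
\end{pf}

The algorithm for until tests whether $\types(X_c)\subseteq\cR$ for some
$c$. Every search in this section ranges over a set whose size is primitive
recursive in the input. We have proved our main result.

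\begin{thm}\label{T1}
There is an algorithm, with primitive recursive running time, that takes a
$CGS$, a coalition with a unilateral network, a set $I$ of states, an $ATL$
objective and a rational $\eps>0$, and does one of the following:
\begin{enumerate}
\item it reports, correctly, that no perfect recall strategy enforces the
  objective from $I$;
\item it outputs a finite-state protocol that enforces the objective from
  $I$.
\end{enumerate}
For $\Box$ and $W$, the protocol sends at most $\eps n$ bits in the first
$n$ rounds, for every $n$. For $U$, its total cost is bounded by a constant
independent of $\eps$. For $\nxt$, it sends nothing.
\end{thm}

The same construction describes perfect recall exactly in terms of
finite-state protocols.

\begin{thm}\label{T2}
Let a coalition of $k$ agents have a unilateral network. It has a strategy
enforcing $\Box P$ from $I$ if and only if there is a constant $C$ with the
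following property. For every $L\ge k$, some finite-state protocol enforces
$\Box P$ from $I$, sends nothing in the first $L$ rounds, and sends at most
$C$ bits in each later block of $L$ rounds.
\end{thm}
\begin{pf}
Suppose that a strategy exists. Choose $n$ from which the chain $(\cS_n)$ is
constant. Claim~\ref{C3} then applies to every $L\ge k$, with $q^0$ a
restriction of the strategy and $C=k^4\ell(n)$. Conversely, the first $L$
rounds of such a protocol define an $L$-profile that is safe from $I$, and
Remark~\ref{R1} gives a strategy.
\qed
\end{pf}

\paragraph{Nested formulas}

Give each coalition a unilateral network and fix a rational $\eps>0$. We
define a pessimistic and an optimistic reading of each formula, as sets of
states $\lo(\varphi)$ and $\up(\varphi)$. On atomic propositions both equal
$\sem{\varphi}$, and both interpret $\wedge$ as intersection. Negation
exchanges them:
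$$\lo(\neg\varphi)=S\setminus\up(\varphi),\qquad
  \up(\neg\varphi)=S\setminus\lo(\varphi).$$
A state $s$ is in $\lo(\coal{A}\Box\varphi)$ if a strategy enforces
$\Box\lo(\varphi)$ from $I_s$. It is in $\up(\coal{A}\Box\varphi)$ if a
finite-state protocol respecting $n\mapsto\eps n$ enforces
$\Box\up(\varphi)$ from $I_s$. The other modalities are treated alike.

By induction and Theorem~\ref{T1},
$\lo(\varphi)\subseteq\sem{\varphi}\subseteq\up(\varphi)$. If every modality
of $\varphi$ occurs under an even number of negations, then
$\lo(\varphi)=\sem{\varphi}$.

\begin{cor}\label{Cor1}
Given a $CGS$, an $ATL$ formula $\varphi$, unilateral networks for its
coalitions and a rational $\eps>0$, one can compute a set $Z(\varphi)$ with
$\lo(\varphi)\subseteq Z(\varphi)\subseteq\up(\varphi)$.
\end{cor}
\begin{pf}
Treat propositions and Boolean connectives as usual. Let
$Z(\coal{A}\Box\varphi)$ consist of the states $s$ for which the algorithm
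of Theorem~\ref{T1} outputs a protocol for $\Box Z(\varphi)$ from $I_s$, and
similarly for the other modalities. Both inclusions follow by induction,
since objectives are monotone in their arguments.
\qed
\end{pf}

\paragraph{Coalitions that already communicate}

The point of comparison need not be silence. Call a protocol
\emph{$(r,b)$-bounded} if any $m$ consecutive rounds of any run from $I$
cost at most $rm+b$ bits.

\begin{cor}\label{Cor2}
Given a $CGS$, a unilateral network, sets $I$ and $P$, and rationals
$r,b\ge0$ and $\eps>0$, one can either establish that no $(r,b)$-bounded
protocol enforces $\Box P$ from $I$, or construct a finite-state protocol
that enforces it with at most $(r+\eps)n+b$ bits in the first $n$ rounds,
for every $n$.
\end{cor}
\begin{pf}
Let $x_t$ be the cost of round $t$, and put $z_0=0$ and
$z_{t+1}=\max(0,z_t+x_t-r)$. A protocol is $(r,b)$-bounded exactly when
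$z_t\le b$ throughout every run. Only finitely many values of $z_t$ are at
most $b$.

Build a $CGS$ $\cG'$ in which an action of a member of $A$ includes its
messages, each of length at most $r+b$. A state of $\cG'$ also stores the
messages in transit, each observed by its recipient. It further stores the
unobserved value $z_t$, replaced by a permanent overflow mark once it
exceeds $b$. The $(r,b)$-bounded protocols enforcing $\Box P$ in $\cG$
correspond to the strategies that stay in $P$ and avoid overflow in $\cG'$.

Apply Theorem~\ref{T1} to $\cG'$. If it returns a protocol, concatenate the
two kinds of messages on each link. The recipient can separate them, because
the lengths of the messages in an exchange are known in advance.
\qed
\end{pf}

\section{Undecidability for the Other Networks and Budgets}

Let $k\ge2$. We reduce from Fact~\ref{F1}. Two members of $A$ take the parts
of agents $1$ and $2$ of $\cG_M$, and its third agent is placed outside $A$.
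Every other member of $A$ has a single action and a single observation. We
still call this structure $\cG_M$.

\paragraph{Networks that are not unilateral}

Suppose that neither of the agents $i$ and $j$ reaches the other in $\cN$,
and give the two parts to them.

\begin{claim}\label{C6}
If a protocol on $\cN$ enforces $\Box ok$ from $\{s_{init}\}$ in $\cG_M$,
then $M$ does not halt.
\end{claim}
\begin{pf}
Let $D$ be the set of agents that reach $i$, including $i$ itself. No link
enters $D$ from outside, and $j\notin D$. So $i$ is the only member of $D$
with more than one observation. By induction on $t$, everything that the
members of $D$ receive up to round $t$ is a function of
$o_i(s_0\cdots s_t)$. The action of $i$ is therefore a function of its own
observations. The same holds for $j$. Thus the protocol defines a strategy
with the same paths, and Fact~\ref{F1} applies.
\qed
\end{pf}

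\paragraph{Budgets that are not linear}

Now let $\cN$ be arbitrary. Obtain $\cG'_M$ from $\cG_M$ by adding a state
$s_{new}\in ok$, which every agent distinguishes from all other states, and
a new agent outside $A$ with actions $go$ and $reset$. The action $reset$
leads from every state to $s_{new}$. The action $go$ leads from $s_{new}$ to
$s_{init}$, and elsewhere leaves the transitions of $\cG_M$ unchanged. The
other agents have a single action at $s_{new}$.

\begin{claim}\label{C7}
If $M$ does not halt, then a strategy enforces $\Box ok$ from $\{s_{new}\}$
in $\cG'_M$. If $M$ halts, then there is a $T$ such that every protocol
enforcing this objective has a run whose first $n$ rounds cost at least
$\lfloor n/(T+2)\rfloor$ bits, for all $n$.
\end{claim}
\begin{pf}
If $M$ does not halt, the agents restart their strategy for $\cG_M$ after
each visit to $s_{new}$.

If $M$ halts, Remark~\ref{R1} gives a $T$ such that no $T$-profile is safe
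from $s_{init}$ in $\cG_M$. Consider a protocol enforcing $\Box ok$, and a
finite run that has just moved from $s_{new}$ to $s_{init}$. Define a
$T$-profile of $\cG_M$ by letting each agent continue the protocol from this
run as if all messages sent from now on were empty. Some path of $T$ steps
from $s_{init}$ follows this profile and leaves $ok$. The agents outside $A$
can make the run proceed along this path for as long as no bit is sent.
Since the protocol enforces $\Box ok$, a bit is sent within these $T$ rounds.

After the $T$ rounds, let the new agent play $reset$ and then $go$, and
repeat the argument. In the resulting run, each of the successive blocks of
$T+2$ rounds costs at least one bit.
\qed
\end{pf}

Together with Theorem~\ref{T1}, these claims give a complete classification.

\begin{thm}\label{T3}
Let $\cN$ be a network on $k\ge2$ agents and let $\beta$ be a budget. The
following are equivalent:
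\begin{enumerate}
\item the gap problem for $\cN$ and $\beta$ is decidable;
\item in every $CGS$, whenever a strategy enforces an objective $\Box P$
  from a set $I$, so does a finite-state protocol on $\cN$ respecting
  $\beta$;
\item $\cN$ is unilateral and $\liminf_{n\to\infty}\beta(n)/n>0$.
\end{enumerate}
\end{thm}
\begin{pf}
If (3) holds, then $\eps n\le\beta(n)+b$ for some rational $\eps>0$, some
$b$ and all $n$. So Theorem~\ref{T1} gives (1) and (2).

Suppose that (3) fails. Use $\cG_M$ if $\cN$ is not unilateral, and $\cG'_M$
otherwise. If $M$ does not halt, a strategy enforces $\Box ok$. If $M$
halts, no protocol respecting $\beta$ does so, by Claim~\ref{C6} or
Claim~\ref{C7}. Hence (1) fails.

If (2) held, non-halting would be recursively enumerable. To see this,
enumerate the finite-state protocols and inspect the finite product of each
with the structure. For $\cG_M$, look for one that enforces $\Box ok$. For
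$\cG'_M$, require in addition that no bit is sent on a reachable cycle of
the product. Since $\liminf\beta(n)/n=0$ in that case, this requirement is
equivalent to respecting $\beta$. By (2) and the two claims, the search
succeeds exactly when $M$ does not halt. Hence (2) fails.
\qed
\end{pf}

Two further limits apply even to unilateral networks and linear budgets.

\begin{remark}\label{R2}
Suppose that ${\sim_k}\subseteq\cdots\subseteq{\sim_1}$ and that the links
are $1\to2\to\cdots\to k$. Each agent can then compute for itself the
messages it would receive, so protocols are no stronger than strategies.
Theorem~\ref{T1} thus contains the exact decidability of $ATL$ objectives
under hierarchical observation. That problem has no elementary algorithm
when $k$ is part of the input \cite{PeRe} (see also \cite{BMB}). So the
running time in Theorem~\ref{T1} cannot be made elementary.
\end{remark}

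\begin{remark}\label{R3}
Theorem~\ref{T1} fails for the $ATL^*$ objective
$\Box(\mathit{stop}\rightarrow\Diamond\,\mathit{done})$, even for two agents
linked in both directions. In each round, let an opponent show one bit to
each agent, until it shows $\mathit{stop}$ to both. The state records,
unobserved, whether the two words shown are equal. From then on the agents
observe nothing and play $0$, $1$ or $\mathit{end}$, and the state also
records whether the two words played are equal. The first $\mathit{end}$
leads to a sink. The sink is labeled $\mathit{done}$ if both agents played
$\mathit{end}$ and the two records agree. The agents win in silence by
replaying what they saw.

Consider a finite-state protocol respecting $n\mapsto n/10$. Show the same
word $x\in\{0,1\}^n$ to both agents, and note all messages sent during this
time and the final memory states. With $m=\lfloor n/10\rfloor+O(1)$, the
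number of possibilities is
$$O\!\left(2^m\binom{2n+2+m}{m}\right)=O(2^{0.7n}).$$
For large $n$, two words $x\ne y$ therefore give the same messages and
memories. By induction on the rounds, so does the run that shows $x$ to one
agent and $y$ to the other. After $\mathit{stop}$, the agents act in the
same way on $(x,x)$ and on $(x,y)$, so they lose on one of them.
\end{remark}

\section{Conclusions}

The undecidability proved by Dima and \c{T}iplea depends on asking for an
exact answer. On a unilateral network, a tolerance of $\eps$ bits per round
on average gives an algorithm for every finite structure and every $ATL$
formula, and lets finite memory replace perfect recall. The agents need not
learn the state or each other's observations. For safety it is enough that
they occasionally learn each other's plans.

We leave three questions open. The first is whether the gap problem remains
decidable when a link carries at most one bit in each round, so that a
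longer packet takes longer to arrive. The second is whether it is decidable
for $ATL^*$, where Remark~\ref{R3} shows that protocols need infinite
memory. The third is whether it has elementary complexity for a fixed number
of agents.

\end{document}
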